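# Stochastic Greedy Optimization with Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic Jones algorithm and the stochastic Frank-Wolfe (FW) algorithm when the step size is chosen by exact line search on the current minibatch. Ye and Bartlett showed that the former can diverge with batches of size one. We determine how large the batches must be.

For smooth convex losses and batches of size $b$, prescribed step sizes leave an error of $O(b^{-1/2})$. Line search can leave an error of order $b^{-1/4}$, even when the initial error is arbitrarily small. We prove an upper bound for every batch schedule, and construct a single problem on which both algorithms attain it, up to a constant factor, for every nondecreasing schedule and at every iteration. Reaching error $\epsilon$ on this problem takes $\Theta(\epsilon^{-5})$ samples, against $O(\epsilon^{-3})$ with prescribed steps. For FW, the limiting error $b^{-1/4}$ already occurs in dimension 18.

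An Armijo condition removes the loss, up to logarithmic factors. On quadratic losses FW meets this condition automatically, and can be polynomially more accurate in the worst case than Jones' algorithm.

## 1 Introduction

Consider the problem

$$\min_{w\in W} f(w),\qquad f(w)=\mathbb E f_z(w),$$

where the losses $f_z$ are smooth and convex, and $W$ is the convex hull of a set $S$ of atoms. A greedy algorithm moves from $w$ to $(1-\eta)w+\eta d$ for some $d\in S$. Jones (1992) minimizes the objective over $\eta$ and $d$ jointly. Frank and Wolfe (1956) choose $d$ by linearizing the objective, after which $\eta$ can be found by line search. Neither rule needs tuning, and both have error $O(1/t)$ after $t$ iterations on $f$ (Zhang, 2003; Jaggi, 2013).

Ye and Bartlett (2017) replace $f$ at each iteration by its average over a fresh minibatch. They find that Jones' rule is then over-greedy: with one sample per batch, it can jump between atoms forever. Their convergent algorithm makes two changes at once, using large batches and prescribing the step sizes. This leaves a natural question. *Do large batches alone cure over-greediness, and how large must they be?*

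In this paper, we first show that large batches do suffice for finite atom sets. With $N$ atoms and batch size $b$, both line-search algorithms have expected error

$$O\left(\frac1t+\frac1{b^{1/4}}+\sqrt{\frac{\ln N}{b}}\right).$$

The last term is absent when the losses differ from $f$ by affine functions, and then $S$ may be infinite.

Our main result is that the exponent $1/4$ is exact. We give one problem, an average of two losses, on which both algorithms have limiting error of order $b^{-1/4}$ for every $b$. The algorithms can even climb to this level from an almost optimal starting point. Exact line search therefore squares the required batch size, from $\epsilon^{-2}$ to $\epsilon^{-4}$, and no batch schedule avoids a total of order $\epsilon^{-5}$ samples.

We then show that a sufficient-decrease condition restores the accuracy of prescribed steps, up to logarithmic terms, and still needs no tuning. This also separates the two algorithms on quadratic losses, although their approximate steps are equivalent in the sense of Ye and Bartlett.

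With prescribed steps, minibatch FW needs $O(\epsilon^{-3})$ samples (Hazan and Luo, 2016). More elaborate methods need $O(\epsilon^{-2})$ (Lan and Zhou, 2016; Zhang et al., 2020). Fitting the step to the same subsample as the direction is standard in stochastic gradient boosting (Friedman, 2002). Stigenberg (2020) observed experimentally that FW with line search stops working at small batch sizes. Vaswani et al. (2019) analyze minibatch Armijo rules for stochastic gradient descent under interpolation. We know of no earlier tight rate for greedy algorithms with minibatch line search.

The closest upper bounds concern deterministic errors. Zhang (2003) retains the rate $1/k$ when step $k$ is solved to within $O(1/k^2)$. DeVore and Temlyakov (2016) reach accuracy $O(\sqrt\delta)$ from function values with error $\delta$. Combining such an analysis with a uniform deviation bound gives $(\ln N/b)^{1/4}$. Our upper bound removes $N$ from the fourth-root term. Our lower bounds show that unbiased sampling noise incurs the full square-root loss.

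## 2 Stochastic Greedy Optimization with Exact Line Search

Algorithm 1 states the two algorithms. We write $e_k=f(w_k)-f(w^*)$, where $w^*$ minimizes $f$ on $W$.

> **Algorithm 1.** Line-Search Jones (LSJ) and Line-Search Frank-Wolfe (LSFW)
>
> Start from $w_0\in W$. For $k=1,2,\ldots$:
>
> 1. Draw $b_k$ fresh independent samples, and let $\tilde f_k$ be the average of their losses.
> 2. Choose $(\eta_k,d_k)$ by one of two rules.
>    - **LSJ:** minimize $\tilde f_k((1-\eta)w_{k-1}+\eta d)$ over $[0,1]\times S$.
>    - **LSFW:** let $d_k$ minimize $\nabla\tilde f_k(w_{k-1})^\top d$ over $S$. Then let $\eta_k$ minimize $\tilde f_k((1-\eta)w_{k-1}+\eta d_k)$ over $[0,1]$.
> 3. Set $w_k=(1-\eta_k)w_{k-1}+\eta_kd_k$.

The schedule $(b_k)$ is deterministic. All our results hold however ties are broken.

### 2.1 Assumptions

The set $W$ lies in a Hilbert space and has diameter at most $D$. Each $f_z$ is convex. On $W$, its gradient has norm at most $L$ and is $(M/D^2)$-Lipschitz, so its curvature is at most $M$. We assume that the required minimizers exist.

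Call the noise *additive* if every $f_z-f$ is affine. Otherwise, assume that $N=|S|$ is finite. Define

$$\delta(b)=\frac{LD}{\sqrt b}+\frac{M\ln(N+1)}{b},$$

with the second term omitted for additive noise.

A *normalized problem* consists of atoms, losses and a starting point satisfying these assumptions with $L=D=M=1$. The algorithms commute with rescaling the space and the losses. In a construction it is therefore enough to bound $L,D,M$ by absolute constants. The letter $c$ denotes a positive absolute constant.

To analyze one iteration, we condition on the past and drop the index. The step goes from $w$ to $w^+=w+\eta(d-w)$, with errors $e$ and $e^+$. Let $P$ and $\tilde P$ denote averages over the distribution of $z$ and over the batch. Put

$$\Delta=\tilde f(w)-\tilde f(w^+),\qquad G=\sup_{d'\in S}\nabla\tilde f(w)^\top(w-d'),\qquad \xi=D\|\nabla\tilde f(w)-\nabla f(w)\|,$$

$$X_d(s)=\big(\nabla f_z(w+s(d-w))-\nabla f_z(w)\big)^\top(d-w).$$

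The function $X_d$ is nondecreasing, with $0\le X_d(s)\le Ms$. Independence of the samples gives $\mathbb E\xi\le LD/\sqrt b$.

**Lemma 1.** *(a) Every step satisfies*

$$e^+\le e-\Delta+\eta\xi+\int_0^\eta(P-\tilde P)X_d(s)\,ds. \tag{1}$$

*(b) For LSJ and LSFW, $G\ge e-\xi$, and $\Delta\ge\alpha G-M\alpha^2/2$ for every $\alpha\in[0,1]$.*

*(c) For any step satisfying (b), $e^+\le M+2\xi$.*

*Proof.* (a) Integrate the derivative of $f-\tilde f$ along the segment from $w$ to $w^+$.

(b) By convexity, $e\le\nabla f(w)^\top(w-w^*)\le G+\xi$. By smoothness, a step of size $\alpha$ toward $d'$ decreases $\tilde f$ by at least $\alpha\nabla\tilde f(w)^\top(w-d')-M\alpha^2/2$. Take the supremum over $d'$ for LSJ, and $d'=d$ for LSFW.

(c) The integral in (1) is at most $M/2$. Apply (b) with $\alpha=1$. ∎

If $\eta$ is prescribed, the same argument gives

$$e^+\le(1-\eta)e+M\eta^2+2\eta\xi .$$

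With $\eta_k=2/(k+1)$ and $b_k=b$, induction then yields the familiar bound

$$\mathbb Ee_t\le\frac{4M}{t+1}+\frac{2LD}{\sqrt b}. \tag{2}$$

### 2.2 Convergence Rate

A line search may take a long step for a small decrease, so the noise term is no longer multiplied by a small step size. The following recurrence takes its place. Its proof combines a self-bounding property of smooth functions with an offset bound, ideas used by Srebro et al. (2010) and Liang et al. (2015).

**Lemma 2.** *For LSJ and LSFW, and every $\alpha\in[0,1/2]$,*

$$\mathbb Ee_k\le(1-\alpha)\mathbb Ee_{k-1}+M\alpha^2+4\delta(b_k).$$

*Proof.* Let $\phi(s)=\tilde f(w+s(d-w))$. If $\eta>0$, optimality of $\eta$ gives $\phi'(\eta)\le0$. Hence

$$\Delta\ge\int_0^\eta(\phi'(\eta)-\phi'(s))\,ds=\tilde P\int_0^\eta(X_d(\eta)-X_d(s))\,ds\ge\frac{\tilde PX_d(\eta)^2}{2M}.$$

For the last inequality, the integrand is at least $(X_d(\eta)-Ms)_+$, and $X_d(\eta)/M\le\eta$. The resulting bound is also true when $\eta=0$.

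Define

$$Y_d(s)=(P-\tilde P)X_d(s)-\frac{\tilde PX_d(s)^2}{4M},\qquad Z=\int_0^1\sup_{d'\in S}Y_{d'}(s)_+\,ds.$$

Since $X_d$ is nondecreasing, the integral in (1) is at most $Z+\Delta/2$. Lemma 1(b), applied with $2\alpha$, gives

$$e^+\le e-\Delta/2+\xi+Z\le(1-\alpha)e+M\alpha^2+\tfrac32\xi+Z.$$

For additive noise, $X_d$ does not depend on $z$, so $Z=0$. Otherwise, fix $d'$ and $s$, and let $U=X_{d'}(s)/(4M)\in[0,1/4]$. Then $\exp(-U-U^2)\le1-U$, and so

$$P\exp(PU-U-U^2)\le\exp(PU)(1-PU)\le1.$$

By independence, $\mathbb E\exp(bY_{d'}(s)/(4M))\le1$. Summing over the atoms and using Jensen's inequality gives

$$\mathbb E\max_{d'}Y_{d'}(s)_+\le\frac{4M\ln(N+1)}b .$$

The same bound holds for $\mathbb EZ$. ∎

**Theorem 1.** *For every schedule and every $t\ge1$, LSJ and LSFW satisfy $\mathbb Ee_t\le4R_t$, where*

$$R_t=\min_{1\le s\le t}\Big\{\frac Ms+\sum_{k=t-s+1}^t\delta(b_k)\Big\}.$$

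*In particular, $\mathbb Ee_t\to0$ if $b_k\to\infty$. If $b_k=b$ for all $k$, then $R_t\le M/t+2\sqrt{M\delta(b)}+\delta(b)$.*

*Proof.* Fix $s$. We show by induction on $i=1,\ldots,s$ that

$$\mathbb Ee_{t-s+i}\le\frac{4M}{i+3}+4\sum_{l=1}^i\delta(b_{t-s+l}).$$

Lemma 1(c) gives the case $i=1$. For the inductive step, apply Lemma 2 with $\alpha=2/(i+3)$, and use $(i+2)/(i+3)^2\le1/(i+4)$. For constant batches, take $s=\min\{t,\lceil\sqrt{M/\delta(b)}\,\rceil\}$. ∎

### 2.3 A Matching Lower Bound

One problem attains the bound of Theorem 1 for both algorithms. It depends on neither the schedule nor the number of iterations.

**Theorem 2.** *There is a normalized problem with two equally likely losses and additive noise on which the following holds. For every schedule, every $t\ge0$ and every real $B\ge1$, LSJ and LSFW satisfy*

$$\mathbb Ee_t\ge\frac{c}{B+n_t(B)},\qquad n_t(B)=\#\{k\le t:b_k>B^4\}.$$

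**Corollary 1.** *On this problem, both algorithms have the following properties.*

*(a) For every nondecreasing schedule, $\mathbb Ee_t=\Theta(R_t)$. This is $\Theta(1/t+b^{-1/4})$ for $b_k=b$, and $\Theta(t^{-\min\{1,p/4\}})$ for $b_k=\lceil k^p\rceil$ with $p>0$ fixed.*

*(b) Over all schedules, the least total number of samples that achieves $\mathbb Ee_t\le\epsilon$ is $\Theta(\epsilon^{-5})$ as $\epsilon\to0$.*

*Proof.* The upper bounds follow from Theorem 1.

(a) Let $m=\inf_{B\ge1}(B+n_t(B))$, so that $\mathbb Ee_t\ge c/m$. If $m\le2$, then $R_t\le2\le4/m$. Otherwise $n_t(m/2)\ge m/2$, so the last $s=\lceil m/2\rceil$ batches all exceed $(m/2)^4$. Thus $R_t\le1/s+4s/m^2\le6/m$.

(b) Taking $B=c/(2\epsilon)$ shows that at least $B$ batches exceed $B^4$. ∎

The construction has a chain structure, in the tradition of Nesterov (2004): each step makes the next atoms available. Along the segment to such an atom, the objective drops for a short distance and is then nearly flat. At error $e$, a downhill step gains about $e^2$. If the batch noise exceeds a constant multiple of $e^2$ and has the appropriate sign, the algorithm takes a larger uphill step instead. The error therefore drifts upward until $e^2$ is of order $b^{-1/2}$.

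Fix a sufficiently small absolute constant $\theta>0$, and put $\theta'=\theta(1-\theta)^2$. Give each node $u$ of the infinite binary tree a sign $\sigma_u$ and an index $j_u\ge100$. The root has sign $1$ and index $100$. The two children of $u$ are:

- the *down child*, with sign $\sigma_u$ and index $j_u+1$;
- the *up child*, with sign $-\sigma_u$ and index $\max\{j_u-10,100\}$.

The *height* of $u$ is $h_u=\theta^3/j_u$.

A point has one coordinate $x_u$ for each node and one further coordinate $y$. The corresponding orthonormal vectors are $a_u$ and $a_y$. The atoms are

$$a_u\ \ (u\ne\text{root}),\qquad a_{\rm root}\pm a_y,\qquad \pm a_y,$$

and $w_0=a_{\rm root}$. Let $\hat x_u$ be the sum of the coordinates of the two children of $u$. For $z$ uniform on $\{\pm1\}$, define

$$f_z(w)=Q(w)+\sum_u(h_u+\theta^3z\sigma_u)x_u,$$

$$Q(w)=\frac{y^2}2+\frac12\sum_u\Big[(x_u-1+\theta)_+^2+(\theta'\hat x_u-x_u)_+^2+(4h_ux_u-\hat x_u)_+^2\Big].$$

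We call the three terms in brackets the *brake*, the *gate* and the *pull* at $u$. The brake at the root is omitted. On $W$ we have $f\ge\sum_uh_ux_u\ge0$, and $f(0)=0$. So the minimum is zero.

Each term of $Q$ involves at most three coordinates, and each coordinate occurs in at most five terms. Hence $Q$ is convex and $O(1)$-smooth. To bound the gradient of the linear part, append the two coordinates $\sum_uh_ux_u$ and $\sum_u\sigma_ux_u$ to every atom, and let the losses read their linear terms from these. Both lie in $[-1,1]$, and the iterates are unchanged. Now $L,D,M$ are bounded by absolute constants.

The next lemma describes every possible run. Its proof, and those of Theorems 3 and 4 and Proposition 1, are in the supplementary material. We write $\bar z$ for the batch mean.

**Lemma 3.** *Under either algorithm, each iteration moves toward a child of the node $u$ used in the preceding iteration, starting with $u$ equal to the root. Its step size lies in $[1-\theta,1-\theta+\theta^2]$. There is an absolute constant $C_0$ such that the up child is chosen whenever $\sigma_u\bar z\ge C_0/j_u^2$.*

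We also need two numerical facts. For a batch of $b$ signs, $\mathbb E\bar z^2=1/b$ and $\mathbb E\bar z^4\le3/b^2$. The Paley–Zygmund inequality and symmetry give the first inequality below, and the second is arithmetic:

$$\Pr\big(\bar z>0.1/\sqrt b\big)\ge\frac{0.99^2}6>\frac17,\qquad \frac17\,1.05^{-10}+\frac67\,1.05\le0.99. \tag{3}$$

*Proof of Theorem 2.* Let $j_k$ be the index of the node used in iteration $k$, with $j_0=100$. Put

$$J=B\max\{110,\sqrt{10C_0}\},\qquad V_k=1.05^{\,j_k-J-n_k(B)}.$$

We always have $j_k\le j_{k-1}+1$. There are three cases.

- If $b_k>B^4$, then $V_k\le V_{k-1}$.
- If $b_k\le B^4$ and $j_{k-1}<J$, then $V_k\le1.05$.
- If $b_k\le B^4$ and $j_{k-1}\ge J$, then $C_0/j_{k-1}^2\le0.1/\sqrt{b_k}$. By Lemma 3 and (3), the index drops by $10$ with conditional probability at least $1/7$. So the conditional mean of $V_k$ is at most $0.99V_{k-1}$.

Therefore $\mathbb EV_k\le\max\{\mathbb EV_{k-1},\,0.99\,\mathbb EV_{k-1}+1.05\}$. Since $V_0\le1$, this gives $\mathbb EV_t\le105$. Jensen's inequality then gives $\mathbb Ej_t\le J+n_t(B)+96$.

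The most recent node carries weight at least $1/2$, so $e_t\ge\theta^3/(2j_t)$. Applying Jensen's inequality again,

$$\mathbb Ee_t\ge\frac{\theta^3}{2(J+n_t(B)+96)}. \qquad ∎$$

The proof bounds $f$ below by a linear function. The lower bound therefore also holds for any average of $w_0,\ldots,w_t$ with deterministic weights.

A good initial point does not help either. Give the root an arbitrarily large index, which makes $e_0$ arbitrarily small. Lemma 3 is unaffected. If all $b_k\le b$, take $B=b^{1/4}$, so that only the last two cases occur. Then $\limsup_t\mathbb EV_t\le105$, and $\liminf_t\mathbb Ee_t\ge cb^{-1/4}$.

### 2.4 A Lower Bound in Fixed Dimension

For LSFW, the same climb occurs in fixed dimension if the losses may depend on the batch size.

**Theorem 3.** *There is a compact set $S\subset\mathbb R^{18}$ with the following property. For every $b\ge1$ and $\epsilon_0>0$, there is a normalized problem on $S$, with two equally likely losses, additive noise and $e_0\le\epsilon_0$, on which LSFW satisfies*

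$$\liminf_{t\to\infty}\mathbb Ee_t\ge cb^{-1/4}$$

*for every schedule with $b_k\le b$.*

When $b_k=b$, Theorem 1 gives a matching upper bound. On the same problem, prescribed steps have limiting error $O(b^{-1/2})$ by (2).

## 3 Stochastic Greedy Optimization with a Safeguard

### 3.1 Convergence Rate

The harmful steps are long and gain little. The condition of Armijo (1966) excludes them. The *safeguarded* versions of LSJ and LSFW restrict their minimization of $\tilde f$ to steps satisfying

$$\tilde f(w)-\tilde f(w+\eta(d-w))\ge\eta G/2. \tag{4}$$

This rule uses none of $L,D,M$. For LSJ it costs one additional linear optimization, to compute $G$.

**Theorem 4.** *Let $b_k=b$, $t\ge1$ and $\rho\in(0,1)$. Put $\Lambda=\ln(2t/\rho)$ and*

$$\zeta=\frac{(1+\sqrt{2\Lambda})LD}{\sqrt b}+\frac{2M(\Lambda+\ln(N+1))}b,$$

*omitting the second term for additive noise. For either safeguarded algorithm, with probability at least $1-\rho$,*

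$$e_t\le\frac{8M}{t+7}+10\zeta.$$

Thus $\tilde O(\epsilon^{-3}+\epsilon^{-2}\ln N)$ samples suffice for error $\epsilon$, where $\tilde O$ hides logarithms of $1/\epsilon$ and $1/\rho$.

### 3.2 A Separation Result

Suppose the losses are quadratic. Along the FW direction, the decrease is $\eta G-\beta\eta^2/2$ for some $\beta\ge0$. Exact line search gives $\beta\eta\le G$, so (4) holds automatically. Theorem 4 therefore applies to unmodified LSFW. The next result shows that it does not extend to unmodified LSJ.

**Proposition 1.** *Let $t,b,m$ be positive integers with $(6t)^{64}\le m\le\exp(b)$. There is a normalized problem with $3m$ atoms and quadratic losses on which LSJ with $b_k=b$ satisfies*

$$\mathbb Ee_t\ge c\sqrt{\frac{\ln m}b}.$$

The dependence on $N$ in Theorem 1 is thus necessary for LSJ. In particular, no batch size works for all atom sets.

For the separation, take $b$ large, $t=\lceil\sqrt b\,\rceil$ and $m=\lceil\exp(\sqrt b)\rceil$. LSFW has expected error $O(\sqrt{\ln b/b})$ on every normalized quadratic problem with $3m$ atoms. LSJ has expected error $\Omega(b^{-1/4})$ on one of them.

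## 4 Conclusion

We have determined the cost of choosing a greedy step size on the minibatch that chose the atom. For additive noise, the worst-case limiting error rises from $O(b^{-1/2})$ to $\Theta(b^{-1/4})$, and the number of samples from $O(\epsilon^{-3})$ to $\Theta(\epsilon^{-5})$. A sufficient-decrease condition avoids this cost up to logarithmic factors.

Three questions remain open. We have proved the fixed-dimensional lower bound only for LSFW, and it may also hold for LSJ. We have shown that the dependence on the number of atoms is necessary only for LSJ. Finally, our constructions use the same batch for the atom and the step size, and we do not know the exact rate when the line search uses an independent batch.

## Supplementary Material

**Proof of Lemma 3.** Here $O(\cdot)$ hides absolute constants that do not depend on $\theta$. Suppose the claim holds for the first $k\ge0$ iterations. List the visited nodes backwards as $u=u_0,u_1,\ldots,u_k$, so that $u_k$ is the root.

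*The current point.* The point $w$ has $y=0$ and is supported on these nodes. Put $m_i=\sum_{l\ge i}x_{u_l}$, so $m_0=1$. For $i<k$, the ratio $x_{u_i}/m_i$ is the step size with which $u_i$ was entered. For $i=k$ it is $1$. Hence $m_i\le\theta^i$ and $x_{u_i}\ge(1-\theta)m_i$. Also, $\theta'm_i\le x_{u_{i+1}}\le\theta m_i$ for $i<k$. The argument of the gate at $u_{i+1}$ therefore satisfies

$$-3\theta^{i+2}\le\theta'x_{u_i}-x_{u_{i+1}}\le0. \tag{5}$$

The only terms of $Q$ that can be nonzero at $w$ are the brake and the pull at $u$.

*The linear part.* Write $\tilde f=Q+\ell$, where $\ell(a_v)=h_v+\theta^3\bar z\sigma_v$ and $\ell(a_y)=0$. Put $p(d)=\ell(w)-\ell(d)$, and let $p^*$ be the larger value of $p$ at the two children of $u$. A step $(\eta,d)$ has decrease

$$\Delta=Q(w)+\eta p(d)-Q(w^+). \tag{6}$$

Let $\gamma=\theta^3/j_u^2$, so that $h_u^2=\theta^3\gamma$. Adjacent nodes have indices within $10$ of each other, and hence within a factor $1.1$. So the children of $u$ have height at most $1.1h_u$. Every node within distance $i+2$ of $u$ has height $h_u+O(2^i\gamma)$.

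The two children have opposite signs. Comparing any node with the child of the same sign cancels the noise. We compare $\pm a_y$ with a child whose noise term is nonpositive. This gives

$$p(d)\le p^*+1.1h_u\quad\text{for every atom }d, \tag{7}$$

$$p(a_v)\le p^*+O(2^i\gamma)\quad\text{if $v$ is $u_i$ or its sibling}. \tag{8}$$

Comparison with the down child gives $p(a_u)\le p^*-0.99\gamma$. Since $\sum_ix_{u_i}p(a_{u_i})=0$, we obtain

$$p^*\ge0.99(1-\theta)\gamma-O(\theta\gamma)\ge\gamma/2.$$

We also have $p(d)\le3\theta^3$ for every atom.

*Steps toward a child.* Let $v$ be a child of $u$, and let $1/2\le\eta\le1-\theta+\theta^2$. Then $(1-\eta)x_u\ge\theta'$, so the gate at $u$ is zero at $w^+$. Only the brake and the pull at $v$ remain:

$$Q(w^+)=\tfrac12(\eta-1+\theta)_+^2+8h_v^2\eta^2. \tag{9}$$

Suppose $p(a_v)>p^*/2$. At $\eta=1-\theta$, the derivative of (6) is at least $\gamma/4-16h_v^2>0$. At $\eta=1-\theta+\theta^2$, it is at most $3\theta^3-\theta^2<0$. Since (6) is concave in $\eta$, the line search ends between these values. It remains to show that both algorithms choose such a child.

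*LSFW.* At a child $v$, we have $\nabla\tilde f(w)^\top a_v=\ell(a_v)-4h_ux_u$. At every other atom, $\nabla\tilde f(w)^\top d\ge\ell(d)$. Since $4h_ux_u>1.1h_u$, (7) shows that LSFW chooses a child with $p(a_v)=p^*$.

*LSJ.* By (9), the step $\eta=1-\theta$ toward the best child has $\Delta>Q(w)+3p^*/4$. By (6), this beats every step toward a child with $p(a_v)\le p^*/2$.

For an atom $d$ that is not a child of $u$, we have

$$Q(w^+)\ge\tfrac12\theta'^2(\eta-\tau)_+^2 ,$$

where $\tau$ is as follows.

- If $d=a_v$, and $v$ is $u_i$ or its sibling for some $i<k$, take $\tau=4\theta^{i+1}$. The bound follows from (5) and the gate at $u_{i+1}$.
- If $d=a_v$ for any other node, take $\tau=0$. The parent of $v$ is unvisited, and its gate has argument $\theta'\eta$.
- For the remaining atoms, take $\tau=0$ and use $y^2/2=\eta^2/2$.

Maximizing over $\eta$ gives

$$\eta p(d)-Q(w^+)\le\tau p(d)_++\frac{p(d)_+^2}{2\theta'^2}.$$

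The first term is $O(\theta p^*)$ by (8). By (7), $p(d)_+^2=O((p^*)^2+h_u^2)=O(\theta^3p^*)$, so the second term is also $O(\theta p^*)$. For small $\theta$ their sum is less than $p^*/2$. Hence LSJ chooses a child with $p(a_v)>p^*/2$.

*The up child.* Suppose $\theta^3\sigma_u\bar z\ge C_0\gamma$, and let $v$ be the down child. Its noise term is the larger of the two possible values, so

$$p(a_v)\le\sum_ix_{u_i}(h_{u_i}-h_v)=O(\gamma).$$

Comparing the two children gives $p^*\ge p(a_v)+(2C_0-O(1))\gamma$. For a large enough absolute constant $C_0$, this implies $p(a_v)<p^*/2$. Both algorithms then choose the up child. ∎

**Proof of Theorem 3.** Use coordinates $(x_i,y_i,v_i)$ for $i\in\mathbb Z_6$. For $u\in[0,1]$, let $d(i,u)$ have $(x_i,y_i,v_i)=(1,u,u^2)$ and all other coordinates zero. Let $S$ consist of these six arcs.

Put $H=\theta b^{-1/4}$ for a sufficiently small absolute constant $\theta$. Let $\lambda=\exp(-5H)$ and $\mu=\exp(50H)$. For $z$ uniform on $\{\pm1\}$, define

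$$f_z=\sum_{i\in\mathbb Z_6}\Big[Hv_i+z(-1)^ix_i+\tfrac12(2H\lambda y_i-y_{i+2})_+^2+\tfrac12(2H\mu y_i-y_{i-1})_+^2+\tfrac12(250H^2v_i-x_{i+2})_+^2\Big].$$

The constants $L,D,M$ are bounded independently of $b$. The mean $f$ is nonnegative on $W$ and vanishes at every $d(i,0)$. Start from $d(0,u_0)$, with $u_0>0$ small enough that $e_0\le\epsilon_0$.

Suppose $w=d(i,u)$ with $u>0$. Only the three squared terms indexed by $i$ are nonzero at $w$. Thus

$$\nabla f(w)^\top d(l,u')=\begin{cases}Hu'^2-2H\lambda uu'-250H^2u^2,&l=i+2,\\ Hu'^2-2H\mu uu',&l=i-1,\end{cases}$$

and this quantity is nonnegative for every other $l$.

The noise depends only on the parity of $l$. Changing parity lowers it by $r=2(-1)^i\bar z$. The FW atom is therefore one of the following two:

- the *down atom* $d(i+2,\lambda u)$, at which the displayed quantity is $-(H\lambda^2+250H^2)u^2$;
- the *up atom* $d(i-1,\min\{\mu u,1\})$, at which it lies in $[-H\mu^2u^2,-Hu^2]$.

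The up atom is chosen whenever $r>250H^2$. It can be chosen only if

$$r\ge\big(250H^2-H(\mu^2-\lambda^2)\big)u^2=(140+O(H))H^2u^2.$$

Let $d=d(l,u')$ be the chosen atom. The squared terms that are nonzero at $d$ involve only the indices $l$, $l+2$ and $l-1$. None of these equals $i$. Hence

$$\nabla f(d)^\top(d-w)=H(u'^2-u^2)+4H^2(\lambda^2+\mu^2)u'^2+250^2H^4u'^4.$$

For the down atom, the batch derivative at $\eta=1$ equals this quantity, which is $(-2+O(H))H^2u^2$. For the up atom, it is at most

$$(108+O(H))H^2u^2-r\le(-32+O(H))H^2u^2 .$$

Both are negative, so the line search returns $\eta=1$.

By induction, every iterate has the form $d(i_k,u_k)$ with $u_k>0$. Put $Y_k=\ln(1/u_k)/(5H)$. A down step replaces $Y$ by $Y+1$, and an up step replaces it by $(Y-10)_+$. Since $125H^2\le0.1/\sqrt{b_k}$, (3) shows that each step is up with conditional probability at least $1/7$. Consequently,

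$$\mathbb E\,1.05^{Y_k}\le0.99\,\mathbb E\,1.05^{Y_{k-1}}+1/7.$$

Thus $\limsup_k\mathbb E\,1.05^{Y_k}\le15$, and Jensen's inequality gives $\limsup_k\mathbb EY_k\le56$. Finally, $e_k\ge Hu_k^2=H\exp(-10HY_k)$, so

$$\liminf_k\mathbb Ee_k\ge H\exp(-560H)\ge H/2. \qquad ∎$$

**Proof of Theorem 4.** The step $\eta=\min\{1,G/M\}$ toward the FW atom satisfies (4), and it maximizes $\eta G-M\eta^2/2$. So Lemma 1(b) and (c) hold for both safeguarded algorithms.

For $s\in(0,1]$, define

$$Y(s)=\frac1s\sup_{d'\in S}\Big(PX_{d'}(s)-\frac32\tilde PX_{d'}(s)\Big)_+,\qquad Z=\int_0^1Y(s)\,ds.$$

By (4), the chosen step satisfies

$$\int_0^\eta\tilde PX_d(s)\,ds=\eta\nabla\tilde f(w)^\top(w-d)-\Delta\le\eta G-\Delta\le\Delta.$$

The integral in (1) is therefore at most $\Delta/2+\eta Z$. Hence

$$e^+\le e-\Delta/2+\eta(\xi+Z). \tag{10}$$

For additive noise, $Z=0$. Otherwise, let $U=X_{d'}(s)/(2Ms)\in[0,1/2]$, so that $\exp(-3U/2)\le1-U$. As in Lemma 2, this gives $\mathbb E\exp(bY(s)/(2M))\le N+1$. By Jensen's inequality, the same bound holds with $Z$ in place of $Y(s)$. Markov's inequality shows that $Z$ exceeds the second term of $\zeta$ with probability at most $\exp(-\Lambda)$.

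Changing one sample changes $\xi$ by at most $2LD/b$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr(\xi>\mathbb E\xi+a)\le\exp\big(-ba^2/(2L^2D^2)\big).$$

So $\xi$ exceeds the first term of $\zeta$ with probability at most $\exp(-\Lambda)$. With probability at least $1-\rho$, we therefore have $\xi+Z\le\zeta$ in all $t$ iterations. Assume that this event occurs.

If $e<9\zeta$, then (10) gives $e^+\le10\zeta$. If $e\ge9\zeta$, then $G\ge8\zeta$, and (4) gives $\eta\zeta\le\Delta/4$. In this case, for every $\alpha\in[0,1/4]$,

$$e^+\le e-\Delta/4\le e-\alpha(e-\zeta)+2M\alpha^2.$$

In both cases, $u_k=(e_k-10\zeta)_+$ satisfies $u_{k+1}\le(1-\alpha)u_k+2M\alpha^2$. Lemma 1(c) gives $u_1\le M$. Induction with $\alpha=2/(k+7)$ gives $u_k\le8M/(k+7)$. ∎

**Proof of Proposition 1.** Let $a_1,\ldots,a_m$ be the standard basis of $\mathbb R^m$. Take

$$S=\{(0,1),(1,0),(-1,0)\}\times\{a_1,\ldots,a_m\},\qquad w_0=((0,1),a_1).$$

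Put $q=\ln m/(8b)\le1/8$ and $H=\sqrt q/4$. Let $z$ have $m$ independent Bernoulli$(q)$ coordinates, and define

$$f_z((x,y),v)=\tfrac12x^2+Hy+\tfrac12\sum_iz_iv_i^2.$$

Again $L,D,M$ are bounded by absolute constants.

Suppose the current iterate is $((0,1),a_i)$. Call the batch *typical* if $q/2\le\bar z_i\le2q$ and $\bar z_l=0$ for some $l$.

By Chernoff's bound, the first condition fails with probability at most $2\exp(-qb/8)=2m^{-1/64}$. Each $\bar z_l$ vanishes independently with probability $(1-q)^b\ge m^{-1/4}$. So the second condition fails with probability at most $\exp(-m^{3/4})\le m^{-1/64}$. The batch is therefore typical with probability at least $1-1/(2t)$.

On a typical batch, the best steps toward atoms with $(x,y)=(0,1)$ are exactly the full steps to $((0,1),a_l)$ with $\bar z_l=0$. They decrease $\tilde f$ by $\bar z_i/2$. A step toward any other atom decreases it by at most

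$$\max_\eta\big\{\eta(H+\bar z_i)-\eta^2/2\big\}\le H^2+\bar z_i^2\le\frac{\bar z_i}8+\frac{\bar z_i}4<\frac{\bar z_i}2.$$

So the next iterate again has the form $((0,1),a_l)$.

With probability at least $1/2$, this holds in all $t$ iterations. Replacing $(0,1)$ by $(0,0)$ in $w_t$ then gives a feasible point whose objective is lower by $H$. Hence $\mathbb Ee_t\ge H/2$. ∎
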